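\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ok}{\hfill$\blacksquare$}

\begin{document}

\title{A short proof of the stabilization criteria for multi-delay stochastic systems with uncorrelated control-dependent noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit discrete-time linear systems whose input acts through several delayed channels with mutually uncorrelated multiplicative white noises.
For an invertible system matrix, Tan, Zhang, Sui and Wong showed that such a system can be stabilized in mean square, with finite input energy, exactly when a delay-dependent algebraic Riccati equation (DDARE) has a unique positive definite solution.
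We give a short, self-contained proof of this criterion.
Existence, uniqueness and the stabilizing law all come from one telescoping identity for the classical predictor.
No maximum principle or coupled Riccati equations are needed, and the system matrix may be singular.
The same identity gives their Lyapunov-type criterion.
\end{abstract}

\section{Introduction}

Mean-square stabilization of linear systems with multiplicative noise is well understood in the absence of delay.
It can be decided by a linear matrix inequality \cite{rami2000} or by an algebraic Riccati equation \cite{koning1982,huang2008}.

In networked control, an input may be both late and randomly attenuated.
For one delay, an exact criterion in terms of coupled Riccati equations was obtained in \cite{zhang2015}, and one of Lyapunov type in \cite{tan2019}.
For several delays, the largest being $D$, Li and Zhang \cite{li2016} used the stochastic maximum principle to reach a criterion with $D+1$ coupled matrix unknowns.
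Related work treats It\^o systems \cite{xu2018} and separately controlled input channels \cite{wang2024}, and \cite{li2024} studies channels with memory in the frequency domain.

Tan, Zhang, Sui and Wong \cite{tan2023} reduced the multi-delay criterion to a single DDARE with the dimension of the plant.
Their proof, the only one we know of, assumes that the system matrix is invertible and works with an auxiliary state that contains future noise.
For sufficiency, it computes the increment of a functional built from $D$ conditional expectations of that state.
For necessity, it takes the solution of the coupled equations from \cite[Theorem 4.2]{li2016} and merges the unknowns into one.

The purpose of this paper is to prove the two criteria of \cite{tan2023}, Theorems 1 and 2 there, from first principles.
We keep the setting in which they are derived: the channel noises are white and mutually uncorrelated, and a stabilizing input has finite energy.
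We do not need invertibility.

The method is as follows.
First, we take the ordinary predictor as the state, which leaves delays only in the noise terms.
Then we charge each input, at the moment it is issued, for all the variance that it will later inject.
The resulting functional has an increment in which no delayed variable occurs.
Finally, we insert each iterate of the Riccati map into this functional as a \emph{constant} weight.
This bounds the iterates and replaces the finite-horizon optimal control theory for delayed systems.

The ingredients are classical.
The predictor goes back to \cite{manitius1979,artstein1982}, and it already serves as the feedback variable in \cite{xu2018,tan2023}.
Adding a sum over the past to absorb a delayed noise term is a standard way of building Lyapunov functionals \cite{kolmanovskii2002}.
Monotone Riccati iteration is familiar from the delay-free theory \cite{koning1982,huang2008}, and so is the use of a Riccati inequality to bound a cost from below \cite{willems1971}.
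Our contribution is the way they are combined.
The proofs below rely on no result from these papers.

Notation: $\mathbb{N}_{[i,j]}=\{i,\dots,j\}$, a prime denotes transposition, and empty sums are zero.
Inequalities between symmetric matrices refer to their quadratic forms.
We write $|y|^2=y'y$ and, for any symmetric $Z$, $|y|_Z^2=y'Zy$.
For random vectors, $y_t\to0$ means $\E|y_t|^2\to0$.

\section{Problem formulation}

Consider the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+\sum_{\tau=0}^D\left(B_\tau+\omega_t^\tau C_\tau\right)u_{t-\tau},\quad t\geq0,
\end{equation}
with state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$ and arbitrary real matrices $A$, $B_\tau$, $C_\tau$.
The initial state $x_0$ and the past inputs $u_{-1},\dots,u_{-D}$ are deterministic.
Put $\omega_t=(\omega_t^0,\dots,\omega_t^D)'$ and $\cF_t=\sigma\{\omega_0,\dots,\omega_t\}$, with $\cF_{-1}$ trivial.
We assume that, for $t\geq0$ and $\tau,\rho\in\mathbb{N}_{[0,D]}$,
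\begin{equation}\label{noise}
\E(\omega_t^\tau\,|\,\cF_{t-1})=0,\quad
\E(\omega_t^\tau\omega_t^\rho\,|\,\cF_{t-1})=\sigma_\tau^2\delta_{\tau\rho}.
\end{equation}
This holds, in particular, when the vectors $\omega_t$ are independent and identically distributed with centered, uncorrelated components.
An input is called \emph{causal} if each $u_t$, $t\geq0$, is square integrable and $\cF_{t-1}$-measurable.

\begin{definition}\label{def}
System \eqref{sys} is (asymptotically mean-square) \emph{stabilizable} if some law
\begin{equation}\label{law}
u_t=F_0x_t+\sum_{\tau=1}^DF_\tau u_{t-\tau}
\end{equation}
gives $x_t\to0$ and $\sum_{t\geq0}\E|u_t|^2<\infty$ for all initial data.
\end{definition}

The problem is to decide when such a law exists, and to construct one.

\begin{remark}
The form \eqref{law} and the energy condition make up the admissible set of \cite{tan2023}.
That paper states its moment conditions one channel at a time.
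It uses the absence of correlation between channels tacitly, in omitting the cross terms from its second moments.
Section \ref{sec:ex} shows that the Riccati criterion is false if correlation is allowed, or if no condition is put on the size of the input.
\end{remark}

\section{Main results}

\subsection{Riccati-type Stabilization Criterion}

For $\tau\in\mathbb{N}_{[1,D+1]}$, let
\[
L=\sum_{j=0}^DA^{D-j}B_j,\qquad
M_\tau=\sum_{j=\tau}^DA^{D+\tau-j-1}B_j .
\]
Only nonnegative powers of $A$ occur, and $M_{D+1}=0$.
Define the predictor
\begin{equation}\label{pred}
\beta_t=A^Dx_t+\sum_{\tau=1}^DM_\tau u_{t-\tau}.
\end{equation}
It is the forecast of $x_{t+D}$ if no input is issued from time $t$ on.

\begin{lemma}\label{lem1}
For every causal input,
\begin{equation}\label{beta}
\beta_{t+1}=A\beta_t+Lu_t+\sum_{\tau=0}^D\omega_t^\tau A^DC_\tau u_{t-\tau}.
\end{equation}
If $u_t\to0$, then $x_t\to0$ if and only if $\beta_t\to0$.
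\end{lemma}

\textbf{Proof.}
To get \eqref{beta}, substitute \eqref{sys} into
$\beta_{t+1}=A^Dx_{t+1}+\sum_{\tau=0}^DM_{\tau+1}u_{t-\tau}$ and use
\[
A^DB_0+M_1=L,\qquad A^DB_\tau+M_{\tau+1}=AM_\tau
\]
for $\tau\in\mathbb{N}_{[1,D]}$.
Now let $u_t\to0$.
By \eqref{sys} and \eqref{noise}, $x_{t+1}-Ax_t\to0$, and $D$ such steps give $x_{t+D}-A^Dx_t\to0$.
By \eqref{pred}, $\beta_t-A^Dx_t\to0$.
Hence $x_{t+D}-\beta_t\to0$.
\ok

The input $u_t$ injects noise into \eqref{beta} through channel $\tau$ at time $t+\tau$.
The following functional counts the variance that is still on its way.
For symmetric $Z$, put
\begin{align*}
V_t(Z)&=\E\Big(|\beta_t|_Z^2+\sum_{\tau=1}^D\sum_{s=1}^\tau\sigma_\tau^2\,|A^DC_\tau u_{t-s}|_Z^2\Big),\\
\Pi(Z)&=\sum_{\tau=0}^D\sigma_\tau^2\,C_\tau'(A')^DZA^DC_\tau .
\end{align*}
Both are linear in $Z$ and nonnegative for $Z\geq0$.

\begin{lemma}\label{lem2}
Along every solution of \eqref{beta} with a deterministic $\beta_0\in\mathbb{R}^n$ and a causal input,
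\begin{multline}\label{energy}
V_{t+1}(Z)-V_t(Z)\\
=\E\left(|A\beta_t+Lu_t|_Z^2+|u_t|_{\Pi(Z)}^2-|\beta_t|_Z^2\right).
\end{multline}
\end{lemma}

\textbf{Proof.}
Write $g_t^\tau=\sigma_\tau^2\,\E|A^DC_\tau u_t|_Z^2$.
The vectors $\beta_t,u_t,\dots,u_{t-D}$ are $\cF_{t-1}$-measurable, so \eqref{noise} gives
\[
\E|\beta_{t+1}|_Z^2=\E|A\beta_t+Lu_t|_Z^2+\sum_{\tau=0}^Dg_{t-\tau}^\tau .
\]
From $t$ to $t+1$, the double sum in $V_t(Z)$ changes by $\sum_{\tau=0}^D(g_t^\tau-g_{t-\tau}^\tau)$.
The delayed terms cancel, leaving $\sum_{\tau=0}^Dg_t^\tau=\E|u_t|^2_{\Pi(Z)}$.
\ok

Fix weights $Q>0$ and $U>0$.
For $Z\geq0$, define
\begin{align*}
\Psi(Z)&=U+L'ZL+\Pi(Z),\\
K_Z&=-\Psi(Z)^{-1}L'ZA,\\
\cR(Z)&=Q+A'ZA-A'ZL\Psi(Z)^{-1}L'ZA .
\end{align*}
Completing the square in $v$ gives, for all $\xi\in\mathbb{R}^n$ and $v\in\mathbb{R}^m$,
\begin{multline}\label{square}
|A\xi+Lv|_Z^2+|v|_{\Pi(Z)}^2+|\xi|_Q^2+|v|_U^2\\
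=|\xi|_{\cR(Z)}^2+|v-K_Z\xi|_{\Psi(Z)}^2 .
\end{multline}
Thus $|\xi|^2_{\cR(Z)}$ is the minimum of the left side over $v$.
It follows that $\cR$ is order preserving and that
\begin{equation}\label{bounds}
Q\leq\cR(Z)\leq Q+A'ZA .
\end{equation}

\begin{theorem}\label{thm1}
Assume \eqref{noise}.
For any $Q>0$ and $U>0$, the following three conditions are equivalent.\\
$a)$ System \eqref{sys} is stabilizable in the sense of Definition \ref{def}.\\
$b)$ For each $x_0$, with zero past inputs, some causal input gives $x_t\to0$ and $u_t\to0$.\\
$c)$ There is a solution $Z>0$ of the DDARE
\begin{equation}\label{ddare}
Z=\cR(Z).
\end{equation}
When they hold, this solution is unique, and it is the limit of $Z_{k+1}=\cR(Z_k)$, $Z_0=0$.
A stabilizing law is $u_t=K_Z\beta_t$, that is,
\begin{multline}\label{control}
u_t=-\Psi(Z)^{-1}L'Z\Big(A^{D+1}x_t\\
+\sum_{\tau=1}^D\sum_{j=\tau}^DA^{D+\tau-j}B_ju_{t-\tau}\Big).
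\end{multline}
\end{theorem}

\textbf{Proof.}
The proof is given in Appendix \ref{app}.
\ok

\begin{remark}
Given $Q>0$ and $R>0$, choose
\[
U=R+\sum_{\tau=1}^D\sum_{h=1}^\tau\sigma_\tau^2C_\tau'(A')^{D-h}QA^{D-h}C_\tau>0 .
\]
Then \eqref{ddare} and \eqref{control} are exactly the equation and the control law of \cite[Theorem 1]{tan2023}.
Theorem \ref{thm1} therefore contains that result in full.
Condition $b)$ adds that nonlinear or time-varying causal laws cannot drive state and input to zero for any larger class of systems.
\end{remark}

\subsection{Lyapunov-type Stabilization Criterion}

The right side of \eqref{energy} has the form one would obtain from the delay-free system
\begin{equation}\label{free}
y_{t+1}=Ay_t+Lv_t+\sum_{\tau=0}^D\omega_t^\tau A^DC_\tau v_t .
\end{equation}
This explains \cite[Theorem 2]{tan2023}, which we now recover for arbitrary $A$.
Let
\[
\cL_K(P)=(A+LK)'P(A+LK)+K'\Pi(P)K .
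\]

\begin{theorem}\label{thm2}
Under \eqref{noise}, the following four conditions are equivalent.\\
$a)$ System \eqref{sys} is stabilizable in the sense of Definition \ref{def}.\\
$b)$ Some law $v_t=Ky_t$ gives $y_t\to0$ in \eqref{free} for all $y_0$.\\
$c)$ For every $Q>0$, the equation $P=Q+\cL_K(P)$ holds for some $K$ and some $P>0$.\\
$d)$ The inequality $P>\cL_K(P)$ holds for some $K$ and some $P>0$.
\end{theorem}

\textbf{Proof.}
$a)\Rightarrow d)$
Take $Z$ from Theorem \ref{thm1} and $K=K_Z$.
Then \eqref{square} with $v=K\xi$ gives $Z-\cL_K(Z)=Q+K'UK>0$.

$d)\Rightarrow a)$
With $u_t=K\beta_t$, identity \eqref{energy} reads
\[
V_t(P)-V_{t+1}(P)=\E|\beta_t|^2_{P-\cL_K(P)} .
\]
Since $V_t(P)\geq0$, the series $\sum_t\E|\beta_t|^2$ converges, and so does $\sum_t\E|u_t|^2$.
Lemma \ref{lem1} gives $x_t\to0$.

$b)\Rightarrow c)\Rightarrow d)\Rightarrow b)$
This is the usual delay-free argument.
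With $v_t=Ky_t$, \eqref{noise} gives $\E|y_{t+1}|_P^2=\E|y_t|^2_{\cL_K(P)}$, and hence $\E|y_t|_P^2=y_0'\cL_K^t(P)y_0$, for every symmetric $P$.
Under $b)$, the powers of $\cL_K$ therefore tend to zero on the space of symmetric matrices, so its spectral radius is below one.
Then $P=\sum_{t\geq0}\cL_K^t(Q)\geq Q$ satisfies $c)$.
Clearly $c)$ implies $d)$.
Under $d)$, we have $\cL_K(P)\leq\theta P$ for some $\theta\in(0,1)$, so $\E|y_t|_P^2\leq\theta^t|y_0|_P^2$.
\ok

\section{Application}

For scalar systems the criterion is explicit.

\begin{corollary}
Assume \eqref{noise}, $n=m=1$ and $A^2\geq1$.
Put $g=A^{2D}\sum_{\tau=0}^D\sigma_\tau^2C_\tau^2$.
Then \eqref{sys} is stabilizable if and only if $(A^2-1)g<L^2$.
\end{corollary}

\textbf{Proof.}
Condition $d)$ of Theorem \ref{thm2} asks for a $K$ with $(A+LK)^2+gK^2<1$.
If $L=0$, both this and the stated inequality fail.
Otherwise the minimum over $K$ is $A^2g/(L^2+g)$, which is below one exactly when $(A^2-1)g<L^2$.
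\ok

When $B_D$, $C_0$ and $C_D$ are the only nonzero input coefficients, this is the inequality from which \cite{tan2023} computes its delay margin.

\section{Examples}\label{sec:ex}

Two scalar examples with $D=1$ show why the conventions of Section II are needed.

\begin{example}
Let $\omega_t^0=\omega_t^1=w_t$, where the $w_t$ are independent and identically distributed with mean zero and variance one.
Each channel is white, but \eqref{noise} fails.
Consider
\[
x_{t+1}=2x_t+(2+w_t)\left(u_t-\tfrac12u_{t-1}\right).
\]
The law $u_t=-\frac45x_t+\frac12u_{t-1}$ gives $\E x_{t+1}^2=\frac45\E x_t^2$.
The input is a stable filter of the state, so it has finite energy, and the system is stabilizable.
However, $L=3$ and $\Pi(Z)=5Z$, so \eqref{square} gives
\[
\cR(Z)\geq Q+Z\min_v\left((2+3v)^2+5v^2\right)=Q+\tfrac{10}{7}Z .
\]
Thus \eqref{ddare} has no positive solution.
\ok
\end{example}

\begin{example}
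For $x_{t+1}=2x_t+u_t-2u_{t-1}$, the law $u_t=-2x_t+2u_{t-1}$ gives $x_t=0$ for $t\geq1$, while $u_t=2^tu_0$.
Here $L=0$, and \eqref{ddare} becomes $Z=Q+4Z$, which has no positive solution.
Decay of the state alone is therefore not enough.
\ok
\end{example}

\section{Conclusion}

For uncorrelated white noise channels, the Riccati and Lyapunov criteria of \cite{tan2023} follow from identity \eqref{energy} and a completion of squares.
In predictor coordinates, the delays that remain change when an input injects its variance, but not how much it injects.
This is why one Riccati equation suffices, whether or not $A$ is invertible.

\appendices
\section{Proof of Theorem \ref{thm1}}\label{app}

\textbf{Proof.}
Along a solution of \eqref{beta} with a causal input, let
$J_N=\sum_{t=0}^{N-1}\E(|\beta_t|_Q^2+|u_t|_U^2)$.
Inserting \eqref{square} into \eqref{energy} and summing over $t$ gives, for $Z\geq0$,
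\begin{multline*}
V_N(Z)+J_N-V_0(Z)\\
=\sum_{t=0}^{N-1}\E\left(|\beta_t|^2_{\cR(Z)-Z}+|u_t-K_Z\beta_t|^2_{\Psi(Z)}\right).
\end{multline*}
Consequently,
\begin{equation}\label{key}
V_0(Z)\leq V_N(Z)+J_N\quad\text{if } 0\leq Z\leq\cR(Z),
\end{equation}
with equality if $Z=\cR(Z)$ and $u_t=K_Z\beta_t$.

{\em Sufficiency.}
Assume $c)$ and apply $u_t=K_Z\beta_t$, which has the form \eqref{law}.
Equality in \eqref{key} gives $J_N\leq V_0(Z)$ for all $N$.
Hence $\sum_t\E(|\beta_t|^2+|u_t|^2)<\infty$, and $x_t\to0$ by Lemma \ref{lem1}.
This proves $a)$.

{\em Necessity.}
Clearly $a)$ implies $b)$, so assume $b)$.
Since $Z_0=0\leq Z_1$ and $\cR$ preserves order, $Z_k\leq Z_{k+1}=\cR(Z_k)$ for all $k$.
Thus \eqref{key} applies to every $Z_k$.

For each standard basis vector $e_i$, take the input that $b)$ provides for $x_0=e_i$, and denote the corresponding quantities by $V_t^i$ and $J_N^i$.
The past inputs vanish, so $V_0^i(Z)=|A^De_i|_Z^2$.
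By Lemma \ref{lem1}, $V_N^i(I)$ tends to zero as $N\to\infty$.
Fix $N$ with $\sum_iV_N^i(I)\leq\frac12$, and put $c=\sum_iJ_N^i$.
Neither $N$ nor $c$ depends on $k$.
Summing \eqref{key} over $i$ and using $Z_k\leq(\tr Z_k)I$, we obtain
\[
\tr\left((A')^DZ_kA^D\right)\leq\tfrac12\tr Z_k+c .
\]
By \eqref{bounds}, $Z_k\leq Q+A'Z_kA$.
Applying this $D$ times gives
\[
Z_k\leq S+(A')^DZ_kA^D,\qquad S=\sum_{j=0}^{D-1}(A')^jQA^j .
\]
The two estimates yield $\tr Z_k\leq2(c+\tr S)$.
The nondecreasing sequence $Z_k$ therefore has a limit $Z$.
The map $\cR$ is continuous because $\Psi\geq U>0$, so $Z=\cR(Z)\geq Q>0$.
This proves $c)$.

{\em Uniqueness.}
Let $Y>0$ and $Z>0$ both solve \eqref{ddare}.
Run \eqref{beta} from any $\beta_0=\xi$, with zero past inputs and $u_t=K_Y\beta_t$.
Equality in \eqref{key} for $Y$ gives $J_N\leq|\xi|_Y^2$ for all $N$.
Hence $\beta_t\to0$ and $u_t\to0$, and $V_N(Z)$ tends to zero.
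Now \eqref{key} for $Z$ gives $|\xi|_Z^2\leq|\xi|_Y^2$.
Thus $Z\leq Y$, and $Y\leq Z$ by symmetry.
\ok

\end{document}
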